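# An Approximation Scheme for Minimizing Age of Information with a Relay of Bounded Capacity Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay connects $K$ sensors to their destination nodes over erasure links. In each slot it can sample at most $S$ sensors and update at most $U$ destinations. Song, Gündüz and Choi proved that a greedy policy minimizes the average age of information (AoI) when $S=U$, the weights are equal and the links are error-free. They stated the same conclusion for error-prone symmetric networks. We show that this second statement is false: already for $S=U=1$, the greedy policy can lose a factor approaching $9/8$. We then treat arbitrary weights and arbitrary error probabilities on both hops. For every $\varepsilon\in(0,1]$, we construct a randomized policy whose average weighted sum AoI is at most $1+\varepsilon$ times the minimum over all causal policies. The running time is $2^{\mathrm{poly}(\rho/\varepsilon)}$ times a fixed polynomial in the input length, and in the horizon if it is finite, where $\rho=\max\{S/U,U/S\}$. This is an efficient polynomial-time approximation scheme whenever $\rho$ is bounded, and in particular for all networks with $S=U$.

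**Index Terms:** Age of information, relay networks, scheduling policy, approximation scheme.

## I. Introduction

Age of information is the time elapsed since the newest sample held by a receiver was generated. In many Internet-of-things (IoT) networks, samples reach their destinations through a shared relay. The relay then makes two coupled decisions in each slot: which sensors to sample and which destinations to update. A sample loses value while it waits at the relay, so good schedules for the separate hops need not combine into a good schedule for the network.

Song, Gündüz and Choi [1] formulated this problem and analyzed a greedy policy. It samples the sensors with the largest AoI at the relay and updates the destinations with the largest AoI gap. The policy is exactly optimal for equal weights, error-free links and $S=U$ [1, Theorem 2]. Their Theorem 4 asserts that it remains optimal when the links of each hop share a common error probability. For unequal weights or error probabilities, they propose deep reinforcement learning without a performance guarantee.

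Our objective is a guarantee, relative to the true optimum, that requires neither symmetry nor reliable links. The contributions are as follows.

- We give a counterexample to [1, Theorem 4]. In a symmetric network with $S=U=1$, the long-run AoI of the greedy policy is at least $3K/4$ under every tie-breaking rule, whereas $2K/3+2$ is achievable.
- For arbitrary weights and error probabilities, we reduce the problem, with arbitrarily small loss, to a network whose number of sensors depends only on $\varepsilon$ and $S+U$. This yields a $(1+\varepsilon)$-optimal policy in polynomial time for fixed $\varepsilon$, $S$ and $U$ (Theorem 1).
- We replace the dependence on $S+U$ by a dependence on the ratio $\rho$ alone (Theorem 2).

Both theorems cover the finite-horizon objective of [1], in time polynomial in the horizon, and the long-run average. No lower bound on the success probabilities and no bound on the number of distinct sensor types is needed. The constants are large, so these are results about computability and not practical designs.

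### A. Related Work

For one hop, Kadota et al. [2] proved that serving the oldest source is optimal in symmetric networks, and gave guarantees for randomized, Max-Weight and index policies. Maatouk et al. [3] studied the asymptotic optimality of the index policy when the numbers of users and channels grow together.

For several hops, Tripathi, Talak and Modiano [4] found the best stationary randomized policy. Their formula and the standard one-hop lower bound give a factor $4$ for the long-run version of the present problem. Zakeri et al. [5] studied a multi-source relay through a truncated Markov decision process (MDP), whose state space is exponential in the number of sources, and through drift-based and learning policies. Zhao and Kadota [6] proved performance guarantees for a base station that forwards every packet immediately, so that only one hop is scheduled. We know of no earlier approximation scheme with two scheduled hops.

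The closest algorithmic result is the scheme of Kenyon, Schabanel and Young [7] for data broadcast on a bounded number of channels, which is essentially the error-free one-hop problem. We borrow their separation of a few important items from many small ones. We also use the linear grouping of Fernandez de la Vega and Lueker [8]. Lemma 1(b) is a relative of the 123 theorem of Alon and Yuster [9], and the counters in Proposition 2 are version ages [10]. Decoupling sources and letting real sources follow simulated ones are ideas from restless bandits [11], [12]. The main new step is Proposition 3, in which one population of sources imitates another on both hops, although their time scales may differ arbitrarily.

Sections II and III give the model and the problem. Section IV contains the results and proofs, and Section V concludes.

## II. System Model

We use the model of [1]. Sensor $k$ and destination $k$ together form *source* $k$, which has weight $w_k>0$. In each slot $t=1,2,\dots$, the relay samples at most $C_1=S$ distinct sensors on hop 1 and updates at most $C_2=U$ distinct destinations on hop 2. Any $S,U\ge1$ are allowed.

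An attempt of source $k$ on hop $j$ succeeds with probability $a_{k,j}$, where
$$a_{k,1}=1-p_k>0,\qquad a_{k,2}=1-q_k>0.$$
Attempts are independent, and their outcomes are known at the end of the slot. Equivalently, the outcomes of the successive attempts on each link may be drawn in advance and revealed as they are used.

The AoIs at the relay and at the destination start from $g_k(1)=h_k(1)=1$. A successful sample in slot $t$ gives $g_k(t+1)=1$, and a successful update gives $h_k(t+1)=g_k(t)+1$. Otherwise the respective AoI increases by one. Hence
$$h_k(t)=t-\max\{s:\text{ a sample succeeds in slot } s \text{ and an update in some slot } u,\ s<u<t\},\tag{1}$$
where the maximum of the empty set is $0$. In particular, additional successes never increase $h_k$.

A *delivery* is a successful update made when $g_k<h_k$. For a given source, let $\tau_n$ be the slot of its $n$-th delivery and $\sigma_n$ the slot in which the delivered sample was taken. Then
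$$\sigma_1<\tau_1\le\sigma_2<\tau_2\le\cdots.\tag{2}$$

## III. Problem Formulation

**Definition 1.** A scheduling policy $\pi$ selects the attempts of each slot, subject to the two capacities, as a function of past actions, past outcomes and private randomness.

This class contains the policies of [1]. For a finite horizon $T$, put
$$\bar h_k=\frac1T\sum_{t=1}^T\mathbb E[h_k(t)],\qquad V^\pi(T)=\sum_k w_k\bar h_k,\qquad V^*(T)=\min_\pi V^\pi(T).$$
A policy designed for horizon $T$ idles afterwards. For the long run, put
$$V^\pi(\infty)=\limsup_{T\to\infty}V^\pi(T),\qquad V^*(\infty)=\liminf_{T\to\infty}V^*(T).$$
No policy has long-run cost below $V^*(\infty)$. A subscript on $V$ indicates the network when necessary.

The parameters are rational, with total binary length $L$. Let $L_T=L+T$ for finite $T$, and $L_\infty=L$. A policy is *implemented in time* $x$ if its precomputation and each of its decisions take at most $x$ steps. A toss of a coin with rational bias, or a draw of a uniform integer from a given range, counts as one step. All polynomials written as $\mathrm{poly}$ have absolute degree.

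## IV. Near-Optimal Policy for Minimizing Average Weighted Sum AoI

### A. The greedy policy in an error-prone symmetric network

We begin with a sample-path lemma that is used throughout.

**Lemma 1.** Fix a source and a sample path with $N$ deliveries before slot $T$. Set $\sigma_0=\tau_0=0$ and $\sigma_{N+1}=\tau_{N+1}=T$, and let $H=\sum_{t=1}^Th(t)$.

(a) Both $\sum_{n=1}^{N+1}(\sigma_n-\sigma_{n-1})^2$ and $\sum_{n=1}^{N+1}(\tau_n-\tau_{n-1})^2$ are at most $2H$.

(b) For an integer $D\ge1$, let $h^{(r)}$ be the AoI obtained by keeping only the deliveries with $n\equiv r\pmod D$. Then
$$\frac1D\sum_{r=0}^{D-1}\sum_{t=1}^Th^{(r)}(t)\le DH.$$

*Proof.* For $1\le s\le t\le T$, let $\nu(s,t)$ count the indices $1\le n\le N$ with $s\le\sigma_n$ and $\tau_n<t$. These indices are consecutive. Since $h(t)$ is the number of $s\le t$ with $\nu(s,t)=0$, exactly $H$ pairs have $\nu=0$.

Let $X_n=(\sigma_{n-1},\sigma_n]$ and $Y_n=(\tau_{n-1},\tau_n]$, as sets of integers. By (2), $\nu(s,t)=0$ whenever $s$ and $t$ lie in the same $X_n$ or in the same $Y_n$. This proves (a).

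If $\nu(s,t)=i\ge1$ and $s\in X_n$, then $t\in Y_{n+i}$. By the Cauchy–Schwarz inequality and (a), the number of pairs with $\nu=i$ is at most $\sum_n|X_n||Y_{n+i}|\le2H$. The indices counted by $\nu(s,t)$ miss exactly $(D-\nu(s,t))^+$ residues. Therefore
$$\sum_r\sum_th^{(r)}(t)=\sum_{s\le t}(D-\nu(s,t))^+\le DH+2H\sum_{i=1}^{D-1}(D-i)=D^2H.\qquad\blacksquare$$

Thus keeping every $D$-th delivery, with a random offset, multiplies the average AoI by at most $D$. This holds however irregular the deliveries and the waiting times at the relay are.

**Proposition 1.** Let $K\ge2$, $S=U=1$, $w_k=1/K$, $p_k=0$ and $q_k=1/4$. For every $T$ and every tie-breaking rule, the greedy policy $G$ satisfies
$$V^G(T)\ge\frac{3K}{4}-\frac{5K^2}{4T},\qquad\text{whereas}\qquad V^*(T)\le\frac{2K}3+2.$$

*Proof.* Sampling never fails, so $G$ samples the sensors in a fixed cyclic order. For each source, all differences $\sigma_n-\sigma_{n-1}$ in Lemma 1, except possibly the first and the last, are multiples of $K$. The product $(x-K)(x-2K)$ is nonnegative for such multiples and at least $-K^2/4$ for every $x$. If source $k$ has $N_k$ deliveries before $T$, Lemma 1(a) gives
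$$2\sum_{t\le T}h_k(t)\ge3KT-2K^2(N_k+1)-K^2/2.$$
The first bound follows from $\sum_k\mathbb E[N_k]\le3T/4$.

For the second bound, update the destinations cyclically, repeating each update until it succeeds. While destination $k$ is being updated, sample sensor $k+1$ modulo $K$. Each successful update after the first carries a sample taken in the slot of the preceding successful update. The destinations therefore hold samples from the slots of the 2nd, …, $(K+1)$-th most recent successful updates, with $0$ in place of any that do not exist. The $i$-th of these slots lies at expected distance at most $4i/3$. Hence the cost is at most $\frac1K\sum_{i=2}^{K+1}4i/3=2K/3+2$. $\blacksquare$

For example, $G$ is suboptimal when $K=48$ and $T>1440$, so [1, Theorem 4] does not hold. Its proof discards the erased transmissions and appeals to the error-free case. However, an erasure on hop 2 leaves a sample waiting while hop 1 moves on, which destroys the alignment used in the error-free proof. The error-free theorem of [1] is not affected.

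### B. Slowing down a policy and capping the AoI

Our policies follow a simulated, or *virtual*, run and reserve a few slots for other purposes. The next lemma bounds the cost of doing so.

**Lemma 2.** Suppose that slots $v=1,2,\dots$ of a virtual run are executed in consecutive blocks of $B_v\ge1$ real slots. Each attempt of source $k$ is made within its block and has the same outcome as in the virtual run. Suppose that $\mathbb E[B_v^2\mid\mathcal G]\le\Lambda$ for all $v$, where the $\sigma$-field $\mathcal G$ determines the virtual AoI $h_k$. Then the real AoI $h'_k$ satisfies, for every finite $T$ and every $x\in[1,\infty]$,
$$\mathbb E\sum_{t\le T}\min\{h_k'(t),x\}\le(2\Lambda-1)\,\mathbb E\sum_{v\le T}\min\{h_k(v),x\}.$$

*Proof.* Put $B_0=1$ and $h=h_k(v)$. By (1), the real AoI throughout block $v$ is at most $B_{v-h}+\dots+B_{v-1}+B_v-1$. Given $\mathcal G$, each product $B_uB_v$ has mean at most $\Lambda$, and $B_v(B_v-1)$ has mean at most $\Lambda-1$. Block $v$ therefore contributes at most
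$$\min\{\Lambda h+\Lambda-1,\ \Lambda x\}\le(2\Lambda-1)\min\{h,x\}.$$
The first $T$ blocks cover the first $T$ real slots. $\blacksquare$

Let $R\ge2$ be a power of two, and put
$$M=R^3,\qquad\beta=R^{-4},\qquad\omega=1+12/R.$$
The *slowed version* of a policy draws $z$ uniformly from $\{1,\dots,R\}$, declares the slots congruent to $z$ modulo $R$ to be *spare*, and runs the policy in the remaining slots.

Attach each spare slot to the slot after it. Then $B_v\in\{1,2\}$, and $B_v=2$ requires $v\equiv z\pmod{R-1}$, which has probability at most $2/R$. Lemma 2 applies with $\Lambda=1+6/R$. Thus slowing multiplies each average AoI, capped or not, by at most $\omega$.

**Definition 2.** A network is *scaled* if each source is given a power of two $A_k$, its *scale*, such that
$$m_k:=w_kA_k,\qquad\sum_km_k\le1,\qquad\theta_{k,j}:=\frac1{a_{k,j}m_kA_k}\le1\quad(j=1,2).$$
We call $m_k$ the *mass* and $(\theta_{k,1},\theta_{k,2})$ the *shape* of source $k$. We write $m(F)$ for the total mass of a set $F$. The *capped cost* $V_{\rm c}^\pi(T)$ is $V^\pi(T)$ with $h_k$ replaced by $\min\{h_k,MA_k\}$.

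Note that $A_k\ge1/m_k\ge1$. Lemma 4 will reduce general networks to scaled ones.

**Lemma 3.** In a scaled network, every policy $\pi$ can be converted into a policy $\hat\pi$ such that, for all $T$,
$$1+V^{\hat\pi}(T)\le\omega\,(1+V^\pi_{\rm c}(T)).$$

*Proof.* Run the slowed version of $\pi$. In each spare slot, independently select at most one source, source $k$ with probability $m_k$, and make an attempt for it on both hops. On each hop, a spare slot then yields a success for $k$ with probability $m_ka_{k,j}\ge1/A_k$.

From slot $t$, count spare slots backwards to a successful update, and then further back to a successful sample. Continue with dummy trials before slot 1 if necessary. By (1), $h_k(t)\le R(\Gamma_1+\Gamma_2)$, where $\Gamma_1,\Gamma_2$ are independent geometric variables with means at most $A_k$. Hence $\mathbb E[h_k(t)^2]\le6R^2A_k^2$.

Since $(y-x)^+\le y^2/(4x)$, we obtain $\mathbb E(h_k(t)-MA_k)^+\le3A_k/(2R)$. Therefore $V^{\hat\pi}(T)\le\omega V_{\rm c}^\pi(T)+3/(2R)$. $\blacksquare$

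### C. Networks with few sources

Capping alone does not make the state space small, because $A_k$ can be exponential in the input length. We therefore measure each AoI with a slow random clock.

We use the following facts about an MDP with finitely many states and actions [13, Chs. 4 and 9]. Backward induction solves the $T$-stage problem. From each initial state, the optimal $T$-stage cost divided by $T$ converges. One stationary policy attains these limits from all states, and it can be obtained from a linear program of polynomial size.

**Proposition 2.** For a scaled network with $n$ sources and $T\in\mathbb N\cup\{\infty\}$, a policy with
$$1+V^\pi(T)\le\omega^2(1+V^*(T))$$
can be implemented in time $R^{O(n)}\mathrm{poly}(L_T)$.

*Proof.* Put $Q=4MR^2$ and $\lambda_k=\min\{1,Q/A_k\}$. Give source $k$ a private clock that ticks independently with probability $\lambda_k$ in each slot $0,1,2,\dots$. Let $\tilde g_k(t)$ and $\tilde h_k(t)$ count the ticks in the last $g_k(t)$ and $h_k(t)$ slots before $t$. Cap both counters at the integer $\lambda_kMA_k\le MQ$.

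The counters follow the AoI recursions, with each increment of one replaced by the tick indicator and the result capped. They form an MDP with at most $(MQ+1)^{2n}$ states and $4^n$ actions. Give it the stage cost $\sum_kw_k\tilde h_k/\lambda_k$.

A policy that ignores the clocks has $\mathbb E[\tilde h_k(t)]/\lambda_k\le\mathbb E[h_k(t)]$. Observing past outcomes in addition to the counters cannot lower the optimal MDP cost, since the transition law depends only on the counters and the action. The optimal average cost of the MDP is thus at most $V^*(T)$, also for $T=\infty$.

Conversely, let $N_i$ count the ticks of source $k$ in the last $i$ slots before $t$. Under any policy, on every sample path,
$$\min\{h_k(t),MA_k\}\le\frac{\tilde h_k(t)}{\lambda_k}+\max_{0\le i\le\min\{t,MA_k\}}\Big(i-\frac{N_i}{\lambda_k}\Big).$$
This is immediate if the counter is at its cap. Otherwise take $i=\min\{h_k(t),MA_k\}$. By Doob's inequality, the maximum has mean at most
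$$2\sqrt{MA_k(1-\lambda_k)/\lambda_k}\le A_k/R.$$
An optimal MDP policy therefore has capped cost at most $V^*(T)+1/R$. Apply Lemma 3. $\blacksquare$

### D. Reducing the number of sources

Let $C$ be the least power of two with $C\ge S+U$. For a power of two $\mu<1$, define
$$P=\frac R\mu,\qquad\gamma_2=\frac1{4RP},\qquad\gamma_1=\frac{\gamma_2}{4CP},\qquad\delta=\frac{\beta\gamma_1}{2\mu}=\frac{\beta\mu}{32CR^3},$$
and let $J=\big(1+\lceil\log_{1+\beta}(1/\delta)\rceil\big)^2$. Choose $\mu$, and then a power of two $\kappa$, so that
$$3\mu J\le\beta,\qquad\kappa\le\frac{\beta^2\gamma_1^3}{300\,C^3M^2R}.\tag{3}$$
Since $J=O(\beta^{-2}\log^2(CR/\mu))$, this is possible with $1/\mu$ and $1/\kappa$ at most $\mathrm{poly}(R,C)$. Also, (3) implies $\kappa\le\beta\mu$ and $\kappa\le\gamma_1/(2C)$.

**Definition 3.** Let $F$ and $F'$ be sets of sources in two scaled networks. The ordered pair $(F,F')$ is *matched* if:

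1. $m(F)$ and $m(F')$ lie in $[\mu,(1+\beta)\mu]$, and each source in $F\cup F'$ has mass at most $2\kappa$;
2. $A_k\le A_f$ for all $k\in F$ and $f\in F'$;
3. $\theta_{f,j}\le(1+\beta)\theta_{k,j}+\delta$ for all $k\in F$, $f\in F'$ and $j=1,2$.

The next proposition shows that $F'$ can be served with the transmissions that any given policy spends on $F$.

**Proposition 3.** Let $\mathcal N$ and $\mathcal N'$ be scaled networks with the same capacities. Suppose that $\mathcal N$ contains disjoint sets $\mathcal H,F_1,\dots,F_d$ and that $\mathcal N'$ contains disjoint sets $\mathcal H,F'_1,\dots,F'_d$. Suppose that the sources of $\mathcal H$ are identical in both networks, each $(F_i,F_i')$ is matched, and the other sources of $\mathcal N'$ have total mass at most $\beta$. Then every policy $\pi$ for $\mathcal N$ can be converted into a policy $\pi'$ for $\mathcal N'$ such that, for all $T$,
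$$1+V_{\mathcal N'}^{\pi'}(T)\le\omega^2\big(1+V^\pi_{\mathcal N}(T)\big).$$

*Proof.* The construction does not depend on $T$, so it suffices to analyze it for finite $T$.

*Step 1: Construction.* Run the slowed version of $\pi$ on a virtual copy of $\mathcal N$. Attempts of sources in $\mathcal H$ are really made. All other outcomes are simulated. Let $\mathcal V$ denote this entire virtual run.

Deal the spare slots cyclically to the $d\le1/\mu$ pairs, and fix one pair $(F,F')$. It receives one *opportunity* on hop $j$ for each virtual attempt of a member of $F$ on that hop, and one in each of its spare slots. Number the opportunities on each hop chronologically, using a fixed order within a slot. There are at most $C$ in any slot, and at least one in any $P$ consecutive slots. Using each opportunity for at most one real attempt respects the capacities.

At the start, each $f\in F'$ independently chooses at most one *parent* in $F$. It chooses $k$ with probability $c\,m_k/m(F)$, where
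$$c=\frac{1-2\beta}{(1+\beta)^2}\ge1-4\beta.$$
A source without a parent is not served. A source with parent $k$ also chooses a uniform residue $r$ modulo the integer $D=A_f/A_k$.

Label the $n$-th virtual delivery of $k$ with $n$. Label a successful virtual sample of $k$ in slot $s$ with one plus the number of deliveries of $k$ in slots up to and including $s$. Labels are determined causally, and by (2) the sample in slot $\sigma_n$ has label $n$. Each sample or delivery of the parent whose label is congruent to $r$ modulo $D$ is a *request* of $f$, located at the corresponding opportunity.

For source $f$, divide the opportunities on hop $j$ into consecutive *frames* of length $\ell_{f,j}=\gamma_jA_f$. This length is a power of two. It is at least $C$, because $A_f\ge1/(2\kappa)$. If frame $n$ contains a request of $f$, create one *job* whose *window* is frame $n+2$. The window starts in a later slot than all of these requests.

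A job is completed by one successful real attempt of $f$ on hop $j$ within its window. Otherwise it *fails*. A job is eligible for an opportunity if it is uncompleted, its window contains the opportunity, and its source has not been assigned an earlier opportunity on that hop in the same slot. Assign each opportunity to an eligible job with the shortest window, if one exists.

*Step 2: Jobs rarely fail.* For each possible job, draw in advance its *size*, the number of attempts needed for a success. A job of source $e$ on hop $j$ has a geometric size with mean $\theta_{e,j}m_eA_e$ and second moment at most $2(m_eA_e)^2$. The sizes are independent of each other, of $\mathcal V$, and of the parents and residues.

Fix $f$, $j$ and one possible window $I$ of $f$. Put $\ell=|I|=\gamma_jA_f$, and let $W$ be the size drawn for this window. For $e\in F'$ with $A_e\le A_f$, let $Y_e$ be the total size of the jobs of $e$ on hop $j$ whose windows lie in $I$. Put $Y=\sum_eY_e$.

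Suppose that the job of $f$ with window $I$ exists and fails. Two intersecting frames are nested, because their lengths are powers of two. Each opportunity in $I$ therefore either goes to another job with window inside $I$, or lies in a slot in which $f$ is assigned that opportunity or an earlier one. There are at most $W$ slots of the second kind: at most $W-1$ for this job, and possibly the first slot meeting $I$, for the preceding job. Thus failure implies
$$\ell\le Y+CW.\tag{4}$$

The jobs counted by $Y_e$ arise from requests in the deterministic interval $I_e=I-2\ell_{e,j}$. Their number is at most the number of these requests, and also at most $\ell/\ell_{e,j}$. Put $\xi_i=1/a_{k,j}=\theta_{k,j}m_kA_k$ if opportunity $i$ is a successful virtual attempt of $k\in F$, and $\xi_i=0$ otherwise.

Given $\mathcal V$, a success of $k$ is a request of $e$ with probability at most $c\,m_kA_k/(m(F)A_e)$. When the parent is $k$, condition 3 bounds the mean job size by $(1+\beta)\theta_{k,j}m_eA_e+\delta m_eA_e$. Using the first bound on the number of jobs for the first term, and the second bound for the second term, we get
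$$\mathbb E[Y_e\mid\mathcal V]\le c_e\sum_{i\in I_e}\xi_i+\frac{\delta m_e\ell}{\gamma_j},\qquad c_e=\frac{c(1+\beta)m_e}{m(F)}.\tag{5}$$
By condition 1, $\sum_ec_e\le1-2\beta$. The last terms in (5) sum to at most $2\delta\mu\ell/\gamma_1=\beta\ell$.

Reveal the virtual outcomes in chronological order. Each $\xi_i$ has conditional mean at most $1$ and conditional variance at most
$$\max_{k\in F}1/a_{k,j}\le2\kappa A_f\le2\kappa\ell/\gamma_1.$$
Hence $\sum_{i\in I_e}\xi_i\le\ell+Z_e$, where $Z_e$ is a sum of $\ell$ martingale differences and $\|Z_e\|_2\le\ell\sqrt{2\kappa/\gamma_1}$.

The $Y_e$ are independent given $\mathcal V$, since each depends only on the parent, residue and sizes of $e$. Moreover, $\mathbb E[Y_e^2\mid\mathcal V]\le2(\ell m_e/\gamma_j)^2$ and $\sum_em_e^2\le2\kappa$. Therefore
$$\|Y-\mathbb E[Y\mid\mathcal V]\|_2\le2\ell\sqrt\kappa/\gamma_1.$$
Finally, $\|W\|_2\le2\sqrt2\,\kappa\ell/\gamma_1$. Altogether $Y+CW\le(1-\beta)\ell+\Xi$, where
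$$\Xi=Y-\mathbb E[Y\mid\mathcal V]+\sum_ec_eZ_e+CW,\qquad\|\Xi\|_2\le7C\ell\sqrt\kappa/\gamma_1.$$
By (4), Markov's inequality for $\Xi^2$, and (3), the probability that the job exists and fails is at most
$$\varphi:=\frac{49C^2\kappa}{\beta^2\gamma_1^2}\le\frac{\gamma_1}{6CM^2R}.\tag{6}$$

*Step 3: The two hops stay in order.* On hop $j$, an opportunity in the window of a job of $f$ comes between $\ell_{f,j}$ and $3\ell_{f,j}$ positions after each request of that job. It therefore comes between $\lfloor\ell_{f,j}/C\rfloor$ and $3P\ell_{f,j}$ slots later.

Consider a delivery $n\equiv r\pmod D$ of the parent of $f$. Suppose that the jobs for the sample in slot $\sigma_n$ and for the delivery in slot $\tau_n$ are both completed. The real sample succeeds in a slot of
$$[\sigma_n,\ \sigma_n+3P\ell_{f,1}].$$
Since $\ell_{f,2}/C=4P\ell_{f,1}$, the real update succeeds in a slot of
$$[\tau_n+4P\ell_{f,1},\ \tau_n+\Delta],\qquad\Delta:=3P\ell_{f,2}\le A_f/R.$$
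In particular, the update comes strictly after the sample.

Call slot $t$ *spoiled* for $f$ if a failed job of $f$ has a request in a slot of $(t-MA_f,t)$. Let $h_k^{(r)}$ be the thinned virtual AoI of the parent, as in Lemma 1(b), set to $0$ at nonpositive times. If $t$ is not spoiled, then
$$\min\{h_f(t),MA_f\}\le h_k^{(r)}(t-\Delta)+\Delta.\tag{7}$$
To see this, take the last delivery $n\equiv r$ with $\tau_n<t-\Delta$. If there is none, the right side is at least $t\ge h_f(t)$. Otherwise it equals $t-\sigma_n$. Either this is at least $MA_f$, or both jobs were completed and (1) gives $h_f(t)\le t-\sigma_n$.

A frame spans at most $P\ell_{f,j}\le A_f$ slots. A failed job thus spoils at most $\min\{T,2MA_f\}$ of the first $T$ slots. On each hop, only the first $CT/(\gamma_1A_f)+1$ frames can contain a request from these slots. By (6), the expected fraction of spoiled slots is at most
$$2\varphi\Big(\frac{2MC}{\gamma_1}+1\Big)\le\frac1{MR}.$$

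*Step 4: Cost.* Let $\bar h_k$ be the average AoI of $k$ in the virtual run. Average (7) over the residue using Lemma 1(b), and then over the parent. The delay $\Delta$, the spoiled slots and the event of having no parent contribute at most $A_f/R$, $A_f/R$ and $4\beta MA_f=4A_f/R$, respectively. Thus
$$\frac1T\sum_{t\le T}\mathbb E\min\{h_f(t),MA_f\}\le\sum_{k\in F}\frac{c\,m_k}{m(F)}\,\frac{A_f}{A_k}\,\bar h_k+\frac{6A_f}R.$$
Multiply by $w_f=m_f/A_f$ and sum over $f$. Since $c\,m(F')\le m(F)$, the capped cost of $F'$ is at most $\sum_{k\in F}w_k\bar h_k+6m(F')/R$.

The sources of $\mathcal H$ have their virtual AoI. The remaining sources of $\mathcal N'$ have capped cost at most $\beta M=1/R$, even if they are never served. The total capped cost is therefore at most $\omega V^\pi_{\mathcal N}(T)+7/R$. Lemma 3 completes the proof. $\blacksquare$

Condition 2 allows imitation only by sources of equal or larger scale. Algorithm 1 therefore places a small proxy population between every two consecutive groups of sources. Each proxy can imitate the group below it and can be imitated by the group above it.

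**Algorithm 1: Policy for a scaled network $\mathcal N$**

1. Let $\mathcal H$ be the set of sources with mass greater than $\kappa$.
2. Partition $(0,1]$ into $(0,\delta]$ and the intervals $(\delta(1+\beta)^{i-1},\delta(1+\beta)^i]\cap(0,1]$, $i\ge1$. Products of two such intervals form at most $J$ *cells*. Assign each source outside $\mathcal H$ to the cell containing its shape.
3. In each cell, list the sources by nondecreasing scale. Cut the list into consecutive groups $F_1,F_2,\dots$, each of mass in $[\mu,\mu+\kappa]$, and a remainder of mass less than $\mu$.
4. For each group $F_i$, form a *proxy* $E_i$ of $\mu/\kappa$ identical sources with total mass $m(F_i)$. Their scale is the largest scale in $F_i$, and their shape is the mass-weighted mean shape of $F_i$. Definition 2 then determines their weights and success probabilities.
5. Apply Proposition 2 to the network $\mathcal E$ consisting of $\mathcal H$ and all proxies.
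6. Transfer the resulting policy to $\mathcal N$ by Proposition 3, using the pairs $(E_i,F_{i+1})$ in each cell.

**Proposition 4.** For every scaled network and $T\in\mathbb N\cup\{\infty\}$, Algorithm 1 implements, in time $2^{\mathrm{poly}(R,C)}\mathrm{poly}(L_T)$, a policy with
$$1+V^\pi(T)\le\omega^6(1+V^*(T)).$$

*Proof.* We first check that the proxies are valid sources. Let a member of $E_i$ have scale $A$, mass $m=\kappa\,m(F_i)/\mu$ and shape $(\theta_1,\theta_2)$. The reciprocal of its success probability on hop $j$ is
$$\theta_jmA=\frac\kappa\mu\sum_{k\in F_i}\theta_{k,j}m_kA\ge\frac\kappa\mu\sum_{k\in F_i}\frac1{a_{k,j}}\ge\frac\kappa\mu|F_i|\ge1.$$
Also, $\kappa\le m\le2\kappa$. Hence $\mathcal E$ is a scaled network with at most $1/\kappa$ sources.

Cells are convex, so the shape of $E_i$ lies in the cell of $F_i$. Any two shapes in one cell satisfy condition 3 of Definition 3. It follows that both $(F_i,E_i)$ and $(E_i,F_{i+1})$ are matched.

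Proposition 3 with the pairs $(F_i,E_i)$ gives
$$1+V^*_{\mathcal E}(T)\le\omega^2(1+V^*_{\mathcal N}(T))$$
for every finite $T$, and hence for $T=\infty$. Step 5 costs a further factor $\omega^2$. In step 6, the unmatched sources of $\mathcal N$ outside $\mathcal H$ are the first group and the remainder of each cell. Their mass is at most $3\mu J\le\beta$, so Proposition 3 applies and costs a final factor $\omega^2$.

Step 5 takes time $R^{O(1/\kappa)}\mathrm{poly}(L_T)$. The conversions in Lemma 3 and Proposition 3 store only the random choices, a bounded number of flags per source, and counters modulo numbers of polynomial bit length. They add polynomial time per slot. $\blacksquare$

### E. General IoT network

To turn Proposition 4 into a multiplicative guarantee, we need a scaling under which $V^*(T)$ is bounded away from zero. For a finite horizon, this requires discarding sources that are not worth serving.

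**Lemma 4.** Given a network $\mathcal N$, $\varepsilon\in(0,1]$ and $T\in\mathbb N\cup\{\infty\}$, one can find in polynomial time a subnetwork $\mathcal N_0$ with the same capacities and the following properties.

(a) If $T=\infty$, then $\mathcal N_0=\mathcal N$. If $T$ is finite, then
$$V^*_{\mathcal N_0}(T)+\frac{T+1}2\sum_{k\notin\mathcal N_0}w_k\le(1+\varepsilon)V_{\mathcal N}^*(T).$$

(b) If $\mathcal N_0$ is nonempty, multiplying its weights by a common constant makes it a scaled network with $V_{\mathcal N_0}^*(T)\ge\varepsilon/(384C)$. The constant and the scales are computable in polynomial time.

*Proof.* Put $\alpha_k=\min_ja_{k,j}$, and fix for each $k$ a hop attaining this minimum. For a policy and a finite $T$, let $Ty_k$ be the expected number of attempts of $k$ on that hop in the first $T$ slots. Then $\sum_ky_k\le C$, and source $k$ has at most $\alpha_kTy_k$ deliveries in expectation. We have
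$$\bar h_k\ge\frac{T}{2(\alpha_kTy_k+1)},\qquad\bar h_k\ge\frac{T+1}2(1-\alpha_kTy_k)^+.\tag{8}$$
The first bound follows from Lemma 1(a) and the Cauchy–Schwarz and Jensen inequalities. The second holds because $h_k(t)=t$ as long as there is no delivery.

Order the sources by nonincreasing $w_k\alpha_k$. For finite $T$, let $\mathcal N_0=\{1,\dots,n\}$, where $n\ge0$ is the largest index with
$$\sum_{k\le n}\frac1{\alpha_kT}\le C+\frac C\varepsilon.\tag{9}$$
For $T=\infty$, take $n=K$. In that case (9) holds for all sufficiently large finite horizons.

For (a), assume $n<K$, take an optimal policy, and put $x=\frac12T(T+1)w_{n+1}\alpha_{n+1}$. The second bound in (8) gives
$$V^*_{\mathcal N}(T)\ge x\sum_{k\le n+1}\Big(\frac1{\alpha_kT}-y_k\Big)^+\ge\frac{xC}\varepsilon,\qquad\sum_{k>n}w_k\Big(\frac{T+1}2-\bar h_k\Big)\le xC.$$
The policy can be run on $\mathcal N_0$ by simulating the discarded sources, so $V^*_{\mathcal N_0}(T)\le\sum_{k\le n}w_k\bar h_k$. These three inequalities prove (a).

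For (b), rescale the weights so that $Z=\sum_{k\le n}\sqrt{w_k/\alpha_k}$ lies in $[1/8,1/2]$. A constant-factor approximation of $Z$ suffices for this. Let $A_k$ be the least power of two with $\alpha_kw_kA_k^2\ge1$. Then $\theta_{k,j}\le1$ and $\sum_km_k\le2Z\le1$, so $\mathcal N_0$ is scaled.

For any policy on $\mathcal N_0$, the first bound in (8) and (9) give $\sum_{k\le n}1/(\alpha_k\bar h_k)\le6C/\varepsilon$. By the Cauchy–Schwarz inequality, $Z^2\le(6C/\varepsilon)\sum_{k\le n}w_k\bar h_k$. This proves (b), also for $T=\infty$. $\blacksquare$

**Theorem 1 (Approximation scheme for bounded capacities).** For arbitrary weights and error probabilities, every $T\in\mathbb N\cup\{\infty\}$ and every $\varepsilon\in(0,1]$, a randomized policy with $V^\pi(T)\le(1+\varepsilon)V^*(T)$ can be implemented in time $2^{\mathrm{poly}((S+U)/\varepsilon)}\mathrm{poly}(L_T)$.

*Proof.* Apply Lemma 4, and never serve the discarded sources. Each of them has average AoI $(T+1)/2$. Choose a power of two $R=O(C/\varepsilon^2)$ such that
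$$(\omega^6-1)(1+384C/\varepsilon)\le\varepsilon.$$
If $\mathcal N_0$ is nonempty, Proposition 4 and Lemma 4(b) give a policy for its scaled version with cost at most
$$V_{\mathcal N_0}^*(T)+(\omega^6-1)\big(1+V_{\mathcal N_0}^*(T)\big)\le(1+\varepsilon)V_{\mathcal N_0}^*(T).$$
The ratio is unchanged when the original weights are restored. By Lemma 4(a), the total cost is at most $(1+\varepsilon)^2V^*(T)$. Replace $\varepsilon$ by $\varepsilon/3$. $\blacksquare$

When both capacities are large, the relay can be divided into smaller independent relays at little cost.

**Lemma 5.** Let $R\ge2$ be a power of two with $\min\{S,U\}\ge R^3$, and put $d=\lfloor\min\{S,U\}/R^3\rfloor$. Assign the sources independently and uniformly to $d$ subnetworks $\mathcal N_1,\dots,\mathcal N_d$, each with capacities $c_j=\lfloor C_j/d\rfloor$. Then, for every $T\in\mathbb N\cup\{\infty\}$,
$$\mathbb E\sum_iV^*_{\mathcal N_i}(T)\le\omega\,(1+200/R)\,V^*(T).$$

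*Proof.* Let $T$ be finite, and take the slowed version of an optimal policy, idling in the spare slots. Its expected number of attempts on hop $j$ in any slot is at most $(1-1/R)C_j$.

Give each source $k$ its own independent virtual copy of this run of the whole network. In that copy, only the attempts of $k$ are real, and all other outcomes are simulated. Suppose that the members of a subnetwork require $N_j$ real attempts on hop $j$ in virtual slot $v$. The subnetwork executes them in
$$B_v=\max\{1,\lceil N_1/c_1\rceil,\lceil N_2/c_2\rceil\}$$
real slots. For every assignment, this defines a feasible policy for each subnetwork.

Fix $k$, and condition on its copy and on the index of its subnetwork. Then $N_j\le W:=1+X$, where $X$ is a sum of independent Bernoulli variables with total mean at most $(1-1/R)(c_j+1)$. Since $c_j\ge R^3\ge4R$,
$$\mathbb EW\le c_j-\frac{c_j}{2R},\qquad\operatorname{Var}W\le2c_j.$$
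On the event $W>c_j$, we have $W-\mathbb EW\ge c_j/(2R)$, and hence
$$\lceil W/c_j\rceil\le2+\frac{W-\mathbb EW}{c_j}\le\frac{5R\,(W-\mathbb EW)}{c_j}.$$
The conditional second moment of $B_v$ is therefore at most $1+\sum_j50R^2/c_j\le1+100/R$. Lemma 2 proves the claim for finite $T$. There are finitely many assignments, so taking lower limits proves it for $T=\infty$. $\blacksquare$

**Theorem 2 (Approximation scheme for a bounded capacity ratio).** Consider any number of sources, with arbitrary weights $w_k>0$ and error probabilities $p_k,q_k\in[0,1)$, and let $\rho=\max\{S/U,U/S\}$. For every $T\in\mathbb N\cup\{\infty\}$ and $\varepsilon\in(0,1]$, a randomized policy that respects both capacities in every slot and satisfies
$$V^\pi(T)\le(1+\varepsilon)\,V^*(T)$$
can be implemented in time $2^{\mathrm{poly}(\rho/\varepsilon)}\,\mathrm{poly}(L_T)$. For $S=U$, the time is $2^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{poly}(L_T)$.

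*Proof.* Choose a power of two $R=O(1/\varepsilon)$ with $\omega(1+200/R)\le1+\varepsilon/3$. If $\min\{S,U\}<R^3$, then $S+U<2\rho R^3$, and Theorem 1 applies directly.

Otherwise, draw the assignment of Lemma 5. Each subnetwork has capacities at most $2\rho R^3$, and at most $K$ subnetworks are nonempty. On each of them, run the policy of Theorem 1 with accuracy $\varepsilon/3$. Since $dc_j\le C_j$, these policies can run simultaneously. Their expected total cost is at most $(1+\varepsilon/3)^2V^*(T)\le(1+\varepsilon)V^*(T)$. $\blacksquare$

For $S=U$, Theorem 2 removes both the equal-weight and the error-free assumptions of [1, Theorem 2], at the price of an arbitrarily small relative loss. By Proposition 1, the greedy policy has no such guarantee even in symmetric networks.

## V. Conclusion

Greedy sampling and updating need not be optimal once the relay's links are unreliable, even when all sources are identical. Nevertheless, for a bounded ratio of the two capacities, a randomized policy can approach the minimum average weighted sum AoI to any fixed accuracy, for arbitrary weights and error probabilities. Its running time is polynomial in the input length, and in the horizon if that is finite. We have not determined whether the dependence on the capacity ratio can be removed, or whether the dependence on $1/\varepsilon$ can be made polynomial.
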